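# Gradient Inversion: Deep Networks Determine Their Training Batch up to the Parameter Count

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of a neural network on a batch is a sum over the examples, and it is an open question when this sum determines them. Counting unknowns gives a necessary condition, but the known guarantees concern batches no larger than one layer. We show that the count is also sufficient for tanh and sigmoid networks of any depth. Consider a regression network with $P$ parameters whose hidden layers are wider than the input dimension $d$. For almost all weights, almost every batch of $N$ examples is the only batch of size at most $N$ with its gradient if $N(d+1)<P$. It shares its gradient with a continuum of batches if $N(d+1)>P$. For cross-entropy with $C$ classes, one-hot labels and a last hidden layer of width at least $4d+2$, the threshold is $P/d$ to within $6C$ examples. If the first layer is narrower than the input, the threshold drops to the width of that layer. The proofs treat the sensitivity of the gradient to the data as the collocation matrix of a physics-informed network, which we make triangular by saturating neurons.

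## 1 Introduction

Gradients are often exchanged in place of data. A client in federated learning reports a gradient in the hope of keeping its examples private, although experiments show that they can be reconstructed [Zhu et al., 2019]. An auditor accepts a logged gradient as evidence that a particular batch was used, although another batch might produce it [Thudi et al., 2022]. Both situations depend on whether a gradient has more than one preimage.

Consider a network $f_\theta$ with $P$ parameters, a loss $l$, and a batch of $N$ examples with inputs in $\mathbb R^d$. The observer knows $\theta$ and

$$\mathcal G=\sum_{i=1}^N\nabla_\theta\, l(f_\theta(x_i),y_i). \tag{1}$$

Wang et al. [2023, Question 2] ask when $\mathcal G$ alone identifies the examples. They note that regression requires $N(d+1)\le P$, and they prove approximate recovery for $N=\tilde O(d^{1/4})$. Suliman et al. [2024] ask the auditor's version, namely whether two distinct batches with valid labels can have the same gradient. Once $N$ exceeds the width, the gradient matrices of the layers have full rank, and the usual low-rank arguments give no information.

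Our starting point comes from physics-informed neural networks (PINNs). For the squared loss, let $r_i=f_\theta(x_i)-y_i$. For a parameter direction $v$, let $h_v=v\cdot\nabla_\theta f_\theta$. Taking $(x_i,r_i)$ as the unknowns gives

$$\frac{\partial (v\cdot\mathcal G)}{\partial r_i}=h_v(x_i),\qquad \frac{\partial (v\cdot\mathcal G)}{\partial x_i}=r_i\nabla_x h_v(x_i). \tag{2}$$

Up to scaling and transposition, Eq. 2 is the Jacobian of a PINN that fits values and first derivatives at the collocation points $x_i$. Hosseini Dashtbayaz et al. [2024] analyze a matrix of this kind for two-layer PINNs. They express it through derivatives of the activation, saturate neurons until it is triangular, and extend the rank statement by analyticity. Their construction assigns one neuron to each point. We extend it so that every weight of a deep network is used, and we control second derivatives as well, which turns a rank statement into global uniqueness.

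This work makes three contributions. (1) For deep regression networks wider than their input, we prove that the necessary condition of Wang et al. is sufficient whenever it is strict. The batch may be much larger than the number of neurons. (2) For classification with one-hot labels, we locate the threshold to within a number of examples that depends only on the number of classes. (3) When the first layer is narrower than the input, we show that its width is the threshold, whatever the remaining layers are.

## 2 Related Works

### 2.1 Gradient Inversion and Forging

A single input is a ratio of first-layer gradients [Phong et al., 2018]. For batches, Qian et al. [2020] propose that the first layer needs $N$ neurons, based on an equation count and experiments. Wang et al. [2023] use tensor decomposition for linearly independent inputs at width $\tilde\Omega(d)$. Dimitrov et al. [2024] recover batches exactly from ReLU networks when the layer gradient has low rank. Fowl et al. [2022] allow the server to choose the weights maliciously. Recent attacks exploit subspace constraints [Bouros and Liavas, 2026] or verify the recovered examples [Diana et al., 2026]. These works provide algorithms, which we do not. To our knowledge, no earlier result proves uniqueness at generic weights for batches larger than the width.

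On the forging side, Suliman et al. [2024] construct batches with equal gradients from linear systems and point out the difficulty of keeping the examples valid. Dixit et al. [2025] bound the measure of forging sets. A forging set of measure zero may still contain a forgery, so such bounds do not give uniqueness.

### 2.2 Ranks of Network Jacobians

The triangular construction of Hosseini Dashtbayaz et al. [2024] adapts one by Nguyen and Hein [2017]. Nondegeneracy of the parameterization of tanh networks is studied by Fukumizu [1996] and by Grohs and Trödler [2026]. Fefferman [1994] recovers weights from the complex poles of a tanh network, and our use of unbounded activation values is an algebraic counterpart of that idea. These last three works concern the weights, whereas our unknowns are the data.

### 2.3 Uniqueness of Decompositions

For polynomials, the rank of the analogue of Eq. 2 is given by the theorem of Alexander and Hirschowitz [1995], which shows that parameter counts can fail. The passage from rank to uniqueness through a Hessian comes from the theory of secant varieties [Chiantini and Ciliberto, 2002; Chiantini et al., 2014]. The regression case of our Lemma 2 is a real-analytic version of that criterion. One-hot labels leave no free coefficients in the sum, so the criterion does not apply to them. There we use uniqueness of simultaneous block diagonalization, in the spirit of Harrison [1975].

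## 3 Identifiability of the Training Batch

This section reduces uniqueness to an algebraic condition and then states the thresholds. All proofs are in the Appendix.

### 3.1 Notation and Setup

The network has $L\ge1$ hidden layers of widths $n_1,\dots,n_L$. With $n_0=d$ and $t_0=x$, it is

$$z_\ell=W_\ell t_{\ell-1}+b_\ell,\qquad t_\ell=\tanh(z_\ell),\qquad f=At_L+c .$$

The parameter space is $\Theta$, and the hidden layers have $P_h=\sum_\ell n_\ell(n_{\ell-1}+1)$ parameters. We consider two tasks, and write $\kappa$ for the number of continuous unknowns per example.

- **Regression.** The output and the label are real, and $l=\frac12(f-y)^2$. We put $P=P_h+n_L+1$ and $\kappa=d+1$.
- **Classification.** Here $d\ge2$, $f\in\mathbb R^C$ with $C\ge2$, $\pi=\operatorname{softmax}(f)$, and $l=-\log\pi_y$ for $y\in\{1,\dots,C\}$. We put $P=P_h+(C-1)(n_L+1)$ and $\kappa=d$.

In classification, $P$ omits the parameters that shift all logits equally. In both tasks, $\mathcal G$ lies in a fixed subspace of dimension $P$.

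**Definition 1.** A batch of size $N$ is *identifiable* if every batch of size at most $N$ with the same gradient is a reordering of it. It is *forgeable* if a continuum of batches of size $N$ have its gradient.

A statement holds *generically* if, for Lebesgue-almost every $\theta$, it holds for almost every batch. In classification, this means every label vector and almost every choice of inputs. No genericity is assumed of the competing batch.

### 3.2 The Gradient as a Collocation Problem

Since $\tanh'=1-\tanh^2$, all derivatives of the network are polynomials in its input and activations. We treat the activations as free variables.

A *state* $p$ is an arbitrary real value of $(x,t_1,\dots,t_L)$. In classification, it also includes a label $y$ and a vector $\pi$ with sum one. A state need not arise from any input, and its activations may lie outside $[-1,1]$. The *true state* $p(x)$ is the one produced by the forward pass.

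Put $s_{\ell,u}=1-t_{\ell,u}^2$, and regard $z_\ell$ and $f$ as affine functions of $t_{\ell-1}$ and $t_L$. The input gradient acts on polynomials in the state as the vector of derivations $D$ given by

$$Dx=I,\qquad Dt_{\ell,u}=s_{\ell,u}Dz_{\ell,u},\qquad D\pi_k=\pi_k\Big(Df_k-\sum_j\pi_jDf_j\Big). \tag{3}$$

For a direction $v=(\dot W_\ell,\dot b_\ell,\dot A,\dot c)\in\Theta$, define

$$\dot z_\ell=\dot W_\ell t_{\ell-1}+\dot b_\ell+W_\ell(s_{\ell-1}\circ\dot z_{\ell-1}),\qquad \dot f=\dot At_L+\dot c+A(s_L\circ\dot z_L). \tag{4}$$

Here $\circ$ is the entrywise product, and the last term of $\dot z_1$ is absent. We then set

$$\begin{aligned}
h_v&=\dot f, & J_pv&=(h_v,Dh_v)(p) &&\text{in regression},\\
h_v&=(\pi-e_y)\cdot\dot f, & J_pv&=Dh_v(p) &&\text{in classification}.
\end{aligned}$$

In both tasks, $Q_pv=D^2h_v(p)$ belongs to the algebra $M_d$ of real $d\times d$ matrices.

**Definition 2.** States $p_1,\dots,p_N$ form a *certificate* if $J=(J_{p_1},\dots,J_{p_N}):\Theta\to\mathbb R^{N\kappa}$ has full row rank and the following holds.

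- In regression, $Q_{p_1}v$ is invertible for some $v\in\ker J$.
- In classification, there are $v_0,\dots,v_K\in\ker J$ such that, with $Q_k=Q_{p_1}v_k\oplus Q_{p_2}v_k$, the matrix $Q_0$ is invertible and the matrices $Q_0^{-1}Q_k$ generate $M_d\oplus M_d$.

The first lemma shows that a certificate made of arbitrary states, at any one choice of weights, carries over to actual data.

**Lemma 1.** *Let $n_1\ge d$. Suppose that some $\theta$ admits a certificate of $N$ states (in classification, suppose this for each label vector). Then, generically, the true states of a batch of size $N$ form a certificate in every order.*

Full rank excludes nearby preimages. The second lemma shows that the condition on $Q$ excludes distant ones too.

**Lemma 2.** *Under the hypotheses of Lemma 1, with $n_1\ge3$ and $N\ge2$ in classification, a batch of size $N$ is generically identifiable.*

### 3.3 Thresholds for Deep Networks

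It remains to construct certificates. Assigning one first-layer neuron to each example gives the following theorem, which makes the proposal of Qian et al. [2020] rigorous.

**Theorem 1.** *For any depth and widths, a batch is generically identifiable if $N\le n_1$ in regression, or if $N<n_1$ in classification. If $n_1<d$ and $N>n_1$, every batch is forgeable, for every $\theta$ and in both tasks.*

For networks wider than their input, this is far from the threshold. Our main theorem uses every layer.

**Theorem 2.** *Let $n_\ell\ge d+1$ for $1\le\ell\le L$.*

1. *In regression, a batch is generically identifiable if $N(d+1)<P$, and generically forgeable if $N(d+1)>P$.*
2. *In classification with $n_L\ge4d+2$, a batch is generically identifiable if $N\le P/d-6C$, and generically forgeable if $N>P/d$.*

To prove Theorem 2, we send selected activations to infinity. In the limit, an example measures one linear combination of the incoming weights of each of $\kappa$ neurons, modulo earlier layers. We can choose these neurons in any layer, or split one example between two consecutive layers. The measurements can therefore be packed without losing parameters between layers. The output layer then supplies the condition on $Q$.

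*Remark 1.* Generic statements hold with probability one whenever the weights and the continuous part of the data have a joint density. The observer does not have to choose the weights or know the labels.

## 4 On the Choice of Architecture

Table 1 evaluates the theorems on several networks. In the first row, 400 neurons determine 2863 examples. The third and fourth rows show a sharp change at width $d$: adding two neurons per layer multiplies the threshold by about the depth.

| Task | $d$ | Hidden layers | Identifiable for | Forgeable for |
|---|---|---|---|---|
| Regression | 10 | 4 of width 100 | $N\le2863$ | $N\ge2864$ |
| 2 classes | 10 | 4 of width 100 | $N\le3138$ | $N\ge3151$ |
| Regression | 100 | 10 of width 101 | $N\le1020$ | $N\ge1021$ |
| Regression | 100 | 10 of width 99 | $N\le99$ | $N\ge100$ |
| 10 classes | 784 | 2 of width 256 | $N\le255$ | $N\ge257$ |

*Table 1: Generic thresholds computed from Theorems 1 and 2.*

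Both theorems hold for the logistic sigmoid $(1+\tanh(z/2))/2$, because sigmoid and tanh networks differ by an invertible linear change of parameters. We make no claim for other activations.

The results concern exact gradients and continuous inputs. They give no stability bound and do not cover inputs restricted to a finite grid. They leave open the equality case $N(d+1)=P$ and the small windows in classification. If $n_1\ge d$ but the width conditions of Theorem 2 fail, we have only the lower bound of Theorem 1 and the upper bound $P/\kappa$.

## 5 Conclusion

Whether a gradient determines its batch can be decided from the input derivatives of the network at the training points. Extending the saturation argument for PINNs to every layer and to second derivatives gives the exact threshold for regression, apart from the equality case, and a nearly exact one for classification. For networks wider than their input, the threshold is the parameter count. For networks whose first layer is narrower than the input, it is the width of that layer. How close an efficient algorithm can come to these thresholds remains open.

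## Appendix A: Proof of Lemma 1

We repeatedly use that a nonzero analytic function on a connected open set vanishes only on a null set. We also use the following case of [Ax, 1971, Theorem 3].

**Ax's theorem.** *Let $\varphi_1,\dots,\varphi_m$ be analytic functions on $\mathbb R^d$, no nontrivial rational linear combination of which is constant. Then $\mathbb C(\varphi_1,\dots,\varphi_m,e^{\varphi_1},\dots,e^{\varphi_m})$ has transcendence degree over $\mathbb C$ at least $m$ plus the generic rank of the Jacobian of $\varphi$.*

**The true state satisfies no polynomial relation.** For almost every $\theta$, the matrix $W_1$ has rank $d$ and the rows of each $W_\ell$ are linearly independent over $\mathbb Q$. We show by induction that the coordinates of $(x,t_1(x),\dots,t_\ell(x))$ are then algebraically independent.

Assume this for $\ell-1$. Each $z_j$ is an affine function of $t_{j-1}$, so the functions $2z_{j,u}$ with $j\le\ell$ satisfy the hypothesis of Ax's theorem. Their Jacobian has rank $d$. They and their exponentials $(1+t_{j,u})/(1-t_{j,u})$ lie in $\mathbb C(x,t_1,\dots,t_\ell)$. This field therefore has transcendence degree at least $d+n_1+\dots+n_\ell$, which is its number of generators.

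In classification, one more step with the functions $f_k-f_C$, whose exponentials are $\pi_k/\pi_C$, adjoins $\pi_1,\dots,\pi_{C-1}$. It requires the row differences $A_k-A_C$, $k<C$, to be independent over $\mathbb Q$, which holds almost everywhere.

**A certificate is witnessed by a polynomial.** Fix a certificate and a nonzero maximal minor of $J$. By Cramer's rule, each kernel vector in Definition 2 extends to a kernel vector that depends rationally on the entries of $J$, with this minor as denominator. Invertibility is the nonvanishing of a determinant. Generation of $M_d\oplus M_d$ is witnessed by the independence of $2d^2$ fixed words in the generators, which is another determinant.

Clearing denominators gives a polynomial $\Pi$ in the entries of $J$ and of the maps $Q_{p_i}$. It is nonzero at the given certificate, and $\Pi\ne0$ implies the conditions of Definition 2.

These entries are polynomials in $(\theta,p_1,\dots,p_N)$. Hence, for almost every $\theta$, $\Pi$ is a nonzero polynomial in the states. The monomials in the true state (omitting $\pi_C$) are linearly independent functions, and so are their products in $N$ separate inputs. Thus $\Pi(p(x_1),\dots,p(x_N))$ is a nonzero analytic function. There are finitely many orders and label vectors, which proves the lemma. ∎

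We record four facts for later use.

**(F1) Stability.** By the existence of $\Pi$, the conditions of Definition 2 survive small perturbations of the row spaces of the $J_{p_i}$ and of the maps $Q_{p_i}$. It suffices to verify them on a subspace of $\Theta$. They also survive deleting any state other than $p_1$ (and $p_2$ in classification).

**(F2) Saturated neurons.** By Eq. 3, the ideal generated by $t_{\ell,u}-1$ is stable under $D$. At a state with $t_{\ell,u}=1$, every multiple of $t_{\ell,u}-1$ or of $s_{\ell,u}$ therefore vanishes with all its derivatives.

**(F3) Saturated softmax.** In the same way, all derivatives of $\pi$ vanish at a state with $\pi=e_{y'}$. There we may replace $h_v$ by $r\cdot\dot f$ with the constant vector $r=e_{y'}-e_y$. All classification states constructed below have this form, with $y'\ne y$.

**(F4) The first layer.** The $(W_1,b_1)$ block of the functional $v\mapsto h_v(p(x))$ is $\delta(x)(x,1)^\top$, where $\delta_u=s_{1,u}\gamma_u$. Each $\gamma_u$ is a polynomial that does not involve $t_1$, and it is nonzero for almost every $\theta$. If $n_1\ge d$, algebraic independence shows that $\delta_1,\dots,\delta_{n_1}$ are linearly independent functions of $x$. In classification, this holds for each label.

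## Appendix B: Proof of Lemma 2

Fix $\theta$ as in Lemma 1 and (F4). Let $\Omega$ be the $N\kappa$-dimensional space of batches. In regression we use the coordinates $(X,r)$, where $X=(x_1,\dots,x_N)$. In classification, $\Omega$ consists of one copy of $\mathbb R^{Nd}$ per label vector.

Let $U\subset\Omega$ be the open set of full measure on which the true states form a certificate in every order, all $\delta(x_i)\neq0$, and, in regression, all $r_i\ne0$. The differential of $\mathcal G$ on $U$ is $J^\top$ up to nonzero column scalings. Hence $\mathcal G$ is an immersion on $U$, with normal space $\ker J$.

### B.1 A Second Preimage Extends to a Local Map

The gradients of smaller batches and of batches outside $U$ form a set of zero $N\kappa$-dimensional Hausdorff measure. An immersion is locally bi-Lipschitz, so the preimage of this set in $U$ is null. We discard it.

Cover $U$ by countably many open sets $U_a$, each mapped diffeomorphically by $\mathcal G$ onto an analytic graph over an open subset of a coordinate plane. From each set $U_a\cap\mathcal G^{-1}(\mathcal G(U_b))$, discard the points that are not density points. These again form a null set.

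Let $\omega\in U_a$ be a remaining batch, and suppose $\mathcal G(\omega')=\mathcal G(\omega)$. Then $\omega'\in U_b$ for some $b$. The equations of the graph $\mathcal G(U_b)$, composed with $\mathcal G$, are analytic on a small ball around $\omega$. They vanish on a subset of positive measure, and therefore on the whole ball. We obtain an analytic local diffeomorphism $\chi$, with values in $U$, such that

$$\mathcal G\circ\chi=\mathcal G,\qquad \chi(\omega)=\omega'. \tag{5}$$

In particular, corresponding batches have the same normal space $\ker J$. We show that $\omega'$ is a reordering of $\omega$.

### B.2 Regression

Write $\chi(X,r)=(X',r')$ and $\psi=\nabla_\theta f$. Fix $X$ and vary $r$. The space $\ker J(X')=\ker J(X)$ stays fixed, and each $v$ in it satisfies $\nabla h_v(x_j')=0$ for all $r$. Differentiating gives

$$\nabla^2h_v(x'_j)\,\frac{\partial x'_j}{\partial r}=0.$$

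Some such $v$ has an invertible Hessian at $x_j'$, so $X'$ does not depend on $r$.

The identity $\sum_i r_i\psi(x_i)=\sum_j r'_j\psi(x'_j)$ holds for an open set of $r$. It follows that

$$\psi(x_i)=\sum_jM_{ij}(X)\,\psi(x'_j)$$

for an invertible matrix $M$ that is analytic in $X$. Differentiate this in $x_k$ for $k\ne i$. The vectors $\psi(x'_j)$ and their first partial derivatives are the rows of $J(X')$, so they are independent. Hence $M_{ij}\,\partial x'_j/\partial x_k=0$ for all $j$ and all $k\neq i$.

Since $\chi$ is a local diffeomorphism, each $j$ has some $k$ with $\partial x'_j/\partial x_k\ne0$. Column $j$ of $M$ is then zero outside row $k$. As $M$ is invertible, we may reorder so that $\psi(x_i)=M_{ii}\psi(x'_i)$.

The output-bias coordinate of $\psi$ equals one, so $M_{ii}=1$. By (F4) and $\delta(x_i)\ne0$, we get $x_i'=x_i$. Independence of the $\psi(x_i)$ gives $r'=r$, so the labels agree too.

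### B.3 Classification

For $v\in\ker J$, the function $v\cdot\mathcal G$ has critical points at $X$ and at $X'=\chi(X)$. Its Hessians $\mathbf Q_v$ and $\mathbf Q'_v$ at these points are block diagonal, with one $d\times d$ block per example. Let $M$ be the Jacobian of $\chi$ at $X$. Eq. 5 gives $\mathbf Q_v=M^\top\mathbf Q'_vM$.

Each block of $\mathbf Q_v$ is invertible for some $v\in\ker J$, so a generic $v_0\in\ker J$ makes all blocks invertible. Let $\mathcal A$ be the algebra generated by the matrices

$$\mathbf Q_{v_0}^{-1}\mathbf Q_v=M^{-1}\big((\mathbf Q'_{v_0})^{-1}\mathbf Q'_v\big)M,\qquad v\in\ker J. \tag{6}$$

On any two blocks, the generated algebra does not depend on the invertible reference matrix. Indeed, $Q_1^{-1}Q=(Q_0^{-1}Q_1)^{-1}Q_0^{-1}Q$, and the inverse of a matrix is a polynomial in it. By Definition 2, $\mathcal A$ therefore projects onto $M_d\oplus M_d$ on every pair of blocks. The $N$ coordinate blocks of $\mathbb R^{Nd}$ are thus simple, pairwise non-isomorphic $\mathcal A$-modules, and every invariant subspace is a sum of them.

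By Eq. 6, the preimage under $M$ of a coordinate block is invariant. It has dimension $d$, so it is a coordinate block. This holds at every point near $\omega$, and the resulting permutation is locally constant. After reordering, $x'_i$ is a function of $x_i$ alone.

Varying only $x_i$ in Eq. 5 shows that the gradients of the examples $(x_i,y_i)$ and $(x'_i,y'_i)$ differ by a constant. In the first layer this reads

$$\delta(x_i)(x_i,1)^\top-\delta'(x'_i)(x'_i,1)^\top=\Gamma,$$

where $\delta'$ corresponds to the label $y_i'$, and $\Gamma$ is a constant matrix of rank at most two.

Suppose $x'_i\ne x_i$ at some point, and hence on an open set. There the vectors $(x_i,1)$ and $(x'_i,1)$ are independent, so $\delta(x_i)$ lies in the column space of $\Gamma$. This contradicts (F4), since $n_1\ge3$. Thus $x_i'=x_i$ throughout. The output-weight block now shows that $(e_{y'_i}-e_{y_i})\,t_L(x_i)^\top$ is constant. Since $t_L$ is not constant, $y'_i=y_i$. ∎

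## Appendix C: Proof of Theorem 1

In classification with $N=1$, the first layer generically gives the input, and the output bias then gives the label. From now on we assume $N\geq2$ in classification.

### C.1 Reduction to One Hidden Layer

First let $m=n_1\ge d$. We restrict $v$ to the first layer, together with $\dot c$ in regression. Choose the rows of $W_1$ to be $w_u=e_u$ for $u\le d$ and $w_u=0$ otherwise. Choose the later weights and a vector $a$ with $a^\top W_L\cdots W_2=\mathbf 1^\top$. Let the $k$-th row of $A$ be $ka^\top$.

If $L\ge2$, replace $(W_2,a)$ by $(\varepsilon W_2,a/\varepsilon)$ and use states with $t_\ell=0$ for $\ell\ge2$. The polynomials $\gamma_u$ of (F4) do not depend on $\varepsilon$, and $Dt_\ell$ carries a factor $\varepsilon$ for $\ell\ge2$. At our states, the first and second derivatives of $\gamma_u$ are therefore $O(\varepsilon)$. Its value is $1$ in regression and $y'-y$ in classification. A nonzero factor per state does not affect Definition 2. By (F1), it suffices to treat

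$$h_v=\dot c+\sum_{u=1}^m s_u\,(\beta_u+\eta_u\cdot x),$$

where $\beta_u\in\mathbb R$ and $\eta_u\in\mathbb R^d$ are free.

All our states have $x=0$. A neuron with $t_u=1$ contributes nothing, by (F2). The other contributions that we need are as follows.

| $t_u$ | to $h_v$ | to $Dh_v$ | to $D^2h_v$ |
|---|---|---|---|
| $0$ | $\beta_u$ | $\eta_u$ | $-2\beta_uw_uw_u^\top$ |
| $2$ | $-3\beta_u$ | $12\beta_uw_u-3\eta_u$ | $-66\beta_uw_uw_u^\top+12(w_u\eta_u^\top+\eta_uw_u^\top)$ |

### C.2 Regression

For $2\le i\le m$, let $p_i$ have $t_i=0$ and all other activations equal to $1$. Let $p_1$ have $t_1=0$ and all others equal to $2$. In the variables $(\beta_u,\eta_u)$, the matrix $J$ is block triangular with identity blocks on the diagonal.

The kernel vector with $\dot c=1$ has $\beta_u=-1$ and $\eta_u=0$ for $u\ge2$, and $\beta_1=-(3m-2)$. It satisfies

$$Q_{p_1}v=2(3m-2)w_1w_1^\top+66\sum_{u\ge2}w_uw_u^\top\succ0 .$$

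This is a certificate of $m$ states.

### C.3 Classification

Here $m\ge3$. For each $u\ge4$, take a state with $t_u=0$ and all other activations equal to $1$. It measures $\eta_u$. For $i=1,2$, let $p_i$ have $t_i=2$ and all others equal to $0$. When $\eta_u=0$ for all $u\ge4$,

$$J_{p_1}v=12\beta_1e_1-3\eta_1+\eta_2+\eta_3,\qquad J_{p_2}v=12\beta_2e_2+\eta_1-3\eta_2+\eta_3 .$$

Thus these $m-1$ states give full row rank. The following vectors lie in the kernel. Unlisted coordinates are zero, and $E_{jk}$ denotes a matrix unit.

| Vector | Coordinates | $Q_{p_1}v\oplus Q_{p_2}v$ |
|---|---|---|
| $v_1$ | $\beta_1=1,\ \eta_1=-\eta_3=3e_1$ | $6E_{11}\oplus(-2E_{11})$ |
| $v_2$ | $\beta_2=1,\ \eta_2=-\eta_3=3e_2$ | $(-2E_{22})\oplus6E_{22}$ |
| $v_k,\ 3\le k\le d$ | $\beta_k=1$ | $(-2E_{kk})\oplus(-2E_{kk})$ |
| $v'_k,\ 1\le k\le d$ | $\eta_1=\eta_2=e_k,\ \eta_3=2e_k$ | $12(E_{1k}+E_{k1})\oplus12(E_{2k}+E_{k2})$ |

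Take $v_0=v_1+\dots+v_d$. Then $Q_0$ is diagonal and invertible, and the algebra contains every $E_{kk}\oplus E_{kk}$. Multiplying the generator for $v'_1$ on both sides by $E_{11}\oplus E_{11}$ gives a nonzero multiple of $E_{11}\oplus0$. Products of this matrix with the generators for $v'_k$ give $E_{1k}\oplus0$ and $E_{k1}\oplus0$, which generate $M_d\oplus0$. The same argument with index $2$ gives $0\oplus M_d$.

With (F1) and Lemma 2, this proves identifiability in both tasks when $n_1\ge d$.

### C.4 A Narrow First Layer

Let $n_1<d$. For almost every $\theta$, we can write $W_1=[W^{(1)}\ W^{(2)}]$ with $W^{(1)}$ square and invertible. Split $x=(x^{(1)},x^{(2)})$ accordingly, and put $\bar x=(W^{(1)})^{-1}W_1x$. The network at $x$ equals the network with $W^{(2)}$ deleted, evaluated at $\bar x\in\mathbb R^{n_1}$. The gradient of this smaller network is a linear function of $\mathcal G$. By the case already proved, $\mathcal G$ generically determines the pairs $(\bar x_i,y_i)$.

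These pairs determine $\Delta_i=\nabla_{b_1}l(f(x_i),y_i)\in\mathbb R^{n_1}$. By (F4) for the smaller network, the $\Delta_i$ are generically independent when $N\le n_1$. The block $\nabla_{W_1}=\sum_i\Delta_ix_i^\top$ of $\mathcal G$ then determines every $x_i$.

If $N>n_1$, choose a nonzero $\mu$ with $\sum_i\mu_i\Delta_i=0$ and a nonzero $w\in\ker W_1$. For every real $\lambda$, replacing $x_i$ by $x_i+\lambda\mu_iw$ leaves all pre-activations and the gradient unchanged. ∎

## Appendix D: Proof of Theorem 2

If $N\kappa>P$, the analytic map $\mathcal G$ has constant rank at most $P$ near almost every batch. Its fibers there have positive dimension, which proves forgeability. For identifiability, (F1) and Lemma 2 reduce the task to constructing a certificate with at least $N$ states.

Fix weights with the following three properties, which hold almost everywhere.

1. Every minor of every $W_\ell$ is nonzero.
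2. Any $d$ rows of $W_L\cdots W_1$ are independent.
3. The entries of $A$ are nonzero and distinct.

Write $n=n_L$. Neuron variables without a layer index refer to layer $L$. A *base* $\xi$ is a value of $(x,t_1,\dots,t_{L-1})$, and we put $g_u=Dz_{L,u}(\xi)$. A base is *regular* if any $d$ of the $g_u$ are independent. By property 2 the zero base is regular, so regular bases are dense.

At a regular base, take $d+1$ neurons and numbers $\epsilon_u\in\{0,1\}$, not all zero. Then

$$\text{the columns }(\epsilon_u,\ \mu_ug_u)\text{ are independent for generic }\mu. \tag{7}$$

To see that their determinant is a nonzero polynomial, take $\mu_u=0$ for one index with $\epsilon_u=1$, and $\mu_u=1$ for the others.

### D.1 Limits of Row Spaces

For a set $S$ of neurons in layer $\ell$, let $Z_\ell(S,\xi)\subset\Theta^*$ be the span of the functionals $v\mapsto\dot z_{\ell,u}(\xi)$, $u\in S$. They involve different biases of layer $\ell$, so they are independent. Let $\mathcal Z$ be the closure of $\{Z_L(S,\xi):|S|=\kappa\}$ in the Grassmannian of $\kappa$-dimensional subspaces of $\Theta^*$.

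**Lemma 3.** *Every member of $\mathcal Z$ is a limit of row spaces of maps $J_p$. In classification, the label of $p$ can be prescribed.*

*Proof.* It suffices to treat $Z_L(S,\xi)$ for regular $\xi$. Put $t_u=\lambda\tau_u$ on $S$, with $\tau_u\ne0$, and $t_u=1$ elsewhere. Let $a_u=A_{1u}$ in regression and $a_u=A_{y'u}-A_{yu}$ in classification. As $\lambda\to\infty$, Eq. 4 with (F2) and (F3) gives

$$-\lambda^{-2}h_v\to\sum_{u\in S}a_u\tau_u^2\,\dot z_u,\qquad \tfrac12\lambda^{-3}Dh_v\to\sum_{u\in S}a_u\tau_u^3\,\dot z_u\,g_u .$$

In regression, the two limits together are an invertible transform of $(\dot z_u)_{u\in S}$ for generic $\tau$, by Eq. 7. In classification, the second limit alone is one, by regularity. ∎

### D.2 Packing the Hidden Layers

Let $\Lambda_\ell\subset\Theta^*$ consist of the functionals that involve only the parameters of layers $1,\dots,\ell$. Write $e\otimes\nu$ for the functional $v\mapsto e^\top[\dot W_\ell\ \dot b_\ell]\,\nu$. By Eq. 4,

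$$\dot z_{\ell,u}\equiv e_u\otimes(t_{\ell-1},1)\pmod{\Lambda_{\ell-1}}. \tag{8}$$

**Lemma 4.** *For every layer $\ell$, base $\xi$ and set $S$ of size $\kappa$, we have $Z_\ell(S,\xi)\in\mathcal Z$. If $\ell\ge2$ and $S'$ is a set of $k$ neurons in layer $\ell-1$ with $1\le k\le\kappa$, then*

$$Z_{\ell-1}(S',\xi)\oplus(V\otimes\nu_0)\in\mathcal Z$$

*for some subspace $V\subset\mathbb R^{n_\ell}$ of dimension $\kappa-k$ and some $\nu_0\ne0$.*

*Proof.* We use downward induction on $\ell$. The first claim holds for $\ell=L$ by definition. Assume it for $\ell$, and take any set $S$ of $\kappa$ neurons in that layer. Change $t_{\ell-1}$ to $\lambda$ on $S'$ and to $1$ elsewhere. This does not affect $\dot z_{\ell-1}$. The submatrix $M=W_\ell[S,S']$ has rank $k$, and

$$\dot z_{\ell,S}=(1-\lambda^2)M\dot z_{\ell-1,S'}+\lambda\,\dot W_\ell[S,S']\mathbf 1+(\text{terms independent of }\lambda).$$

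Applying a left inverse of $M$ and dividing by $1-\lambda^2$ gives $k$ functionals that converge to $\dot z_{\ell-1,S'}$.

Let $V=\{e\in\mathbb R^S:e^\top M=0\}$ and $\nu_0=(\mathbf 1_{S'},0)$. For $e\in V$, applying $e^\top/\lambda$ gives a functional that converges to $e\otimes\nu_0$.

The limits span a space of dimension $\kappa$, which is therefore the limit of the spaces $Z_\ell(S,\cdot)$. This proves the second claim. Its case $k=\kappa$ is the first claim for $\ell-1$. ∎

**Lemma 5.** *For each $\ell$, there is a decomposition $\Lambda_\ell=T_1\oplus\dots\oplus T_j\oplus Z_\ell(S,\xi)$ with all $T_i\in\mathcal Z$ and $|S|<\kappa$.*

*Proof.* We use induction, starting from $\Lambda_0=0$. If the decomposition of $\Lambda_{\ell-1}$ has a nonzero last summand, complete that summand by Lemma 4. Otherwise, put $V=0$ and take any $\nu_0\ne0$. In both cases, $\Lambda_{\ell-1}\oplus(V\otimes\nu_0)$ is a direct sum of members of $\mathcal Z$.

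Choose a set $B_0$ of neurons with $\mathbb R^{B_0}\oplus V=\mathbb R^{n_\ell}$, and put $q=n_{\ell-1}+1$. Order the neurons of layer $\ell$ with $B_0$ first. Repeat this order cyclically to obtain a list of length $n_\ell q-\dim V$. Neurons in $B_0$ occur $q$ times, and the others occur $q-1$ times.

Cut the list into runs $S_1,S_2,\dots$ of length $\kappa$, with a possibly shorter final run. Since $\kappa\le n_\ell$, no run repeats a neuron. Give run $i$ a base $\xi_i$ such that any $q$ of the vectors $\nu_0$ and $\nu_i=(t_{\ell-1}(\xi_i),1)$ are independent.

Consider the sum of $V\otimes\nu_0$ and all the spaces $Z_\ell(S_i,\xi_i)$, modulo $\Lambda_{\ell-1}$. By Eq. 8, it contains $e_u\otimes\mathbb R^q$ for $u\in B_0$. It therefore contains $\mathbb R^{n_\ell}\otimes\nu_0$. Each remaining neuron now has $q$ independent vectors as well, so the sum is all of $\Lambda_\ell/\Lambda_{\ell-1}$. The dimensions add up to $n_\ell q$, so the sum is direct. Full runs give members of $\mathcal Z$ by Lemma 4. ∎

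Write $P_h=N_0\kappa+k$ with $0\le k<\kappa$. Lemma 5 for $\ell=L$ gives $T_1,\dots,T_{N_0}$ and a set $S$ of size $k$. The common kernel of the $T_i$ is

$$H=H_0\oplus O .$$

Here $O$ is the space of output-layer directions, and $H_0$ is a $k$-dimensional space of hidden-layer directions. The functionals $\dot z_u(\xi)$, $u\in S$, are coordinates on $H_0$. After a small perturbation, we may assume that $\xi$ is regular. All remaining states use this base.

By Lemma 3 and (F1), a certificate on any subspace of $H$ extends to a certificate on $\Theta$ with $N_0$ additional states.

### D.3 Completing the Certificate in Regression

The largest $N$ with $N(d+1)<P$ is $N_0+R$, where $R=\lfloor(k+n)/(d+1)\rfloor\ge1$. We need a certificate of $R$ states on $H$. On $O$ we use coordinates $(\beta,\alpha)$ in which

$$h_v=\beta+\sum_u\alpha_u(t_u-1).$$

**Step 1: the output layer alone.** Let $B_1,\dots,B_{R'}$ be disjoint sets of $d+1$ neurons, with $R'\ge1$. Let $p_i$ have generic activations on $B_i$ and $t_u=1$ elsewhere. On $O$, the map $J_{p_i}$ involves only $\beta$ and $\alpha_{B_i}$. Its columns for $\alpha_{B_i}$ are $(t_u-1)\big(1,-(1+t_u)g_u\big)$, and they are independent by Eq. 7. Hence these states give full row rank, and there is a kernel vector $v$ with $\beta=1$.

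Let $\sum_{u\in B_1}\rho_ug_u=0$ be a nontrivial linear relation. By regularity, it is unique up to scale and all $\rho_u\ne0$. The equation $Dh_v(p_1)=0$ gives $\alpha_us_u=\mu\rho_u$ on $B_1$, and $h_v(p_1)=0$ forces $\mu\ne0$. Therefore

$$Q_{p_1}v=\mu\sum_{u\in B_1}\rho_u\big(D^2z_u-2t_ug_ug_u^\top\big).$$

The determinant of the sum is a polynomial in $t_{B_1}$. Its homogeneous part of degree $d$ is nonzero when exactly one $t_u$ vanishes. So $Q_{p_1}v$ is invertible for generic activations. This certificate uses only $\beta$ and the $\alpha_{B_i}$. If $R=1$, we are done, because $n\ge d+1$.

**Step 2: the remaining hidden directions.** Let $R\ge2$. Choose a set $B$ of $d+1-k$ neurons disjoint from $S$. Its complement has at least $(R-1)(d+1)$ neurons. Step 1 therefore gives a certificate of $R-1$ states that have $t_u=1$ on $B$ and that uses only $w=(\beta,\alpha_{B^c})$.

Add a state $p^\lambda$ with $t_u=\lambda$ on $S$, fixed generic values $t_u=\tau_u$ on $B$, and $t_u=1$ elsewhere. Use the coordinates $\zeta_u=\lambda^3a_u\dot z_u(\xi)$, $u\in S$, on $H_0$. The hidden part of $v\in H$ then has norm $O(\lambda^{-3}|\zeta|)$. Eq. 4 gives

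$$J_{p^\lambda}v=\sum_{u\in B}\alpha_u(\tau_u-1)\big(1,-(1+\tau_u)g_u\big)+\sum_{u\in S}\zeta_u\,(0,2g_u)+O\big(\lambda^{-1}|\zeta|+\lambda^2|w|\big).$$

The displayed $d+1$ columns are independent by Eq. 7, since $B\ne\emptyset$. For large $\lambda$, the map $J_{p^\lambda}$ is therefore onto, and each $w$ extends to a unique $v_\lambda(w)\in H\cap\ker J_{p^\lambda}$. This extension has $|\zeta|=O(\lambda^2|w|)$, so its hidden part is $O(|w|/\lambda)$.

By (F2), the states from Step 1 do not involve $\alpha_B$. Their maps $w\mapsto J_{p_i}v_\lambda(w)$ and $w\mapsto Q_{p_1}v_\lambda(w)$ thus converge to the maps of Step 1. By (F1), for large $\lambda$ they form a certificate on $H\cap\ker J_{p^\lambda}$. Adding $p^\lambda$ gives a certificate of $R$ states on $H$, which proves part 1.

### D.4 Completing the Certificate in Classification

Fix any label vector. We work on $O\subset H$, and write $\dot A_u\in\mathbb R^C$ for column $u$ of $\dot A$. At a state with $r=e_{y'}-e_y$, put $\rho_u=(r\cdot\dot A_u)s_u$. By (F3),

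$$J_pv=\sum_u\rho_ug_u,\qquad Q_pv=\sum_u\rho_u\big(D^2z_u-2t_ug_ug_u^\top\big). \tag{9}$$

**The two distinguished states.** Choose four disjoint sets of neurons: $B'_1,B'_2$ of size $d$, and $B''_1,B''_2$ of size $d+1$. For $i=1,2$, let $p_i$ have $t_u=0$ on $B'_i$, $t_u=\lambda>1$ on $B''_i$, and $t_u=1$ elsewhere. The two states involve disjoint columns of $\dot A$, and their coefficients $\rho_u$ on these columns are free. Hence they give full row rank.

For $u\in B''_i$, set $\rho_u=-1/(2\lambda)$. Cancel its contribution to $J_{p_i}$ with coefficients of size $O(1/\lambda)$ on $B'_i$, and set all other columns of $\dot A$ to zero. By Eq. 9, the Hessian of this kernel vector converges to $g_ug_u^\top$ at $p_i$, and it is zero at the other state.

A change of basis in each block acts by congruence on the Hessians and by similarity on the generated algebra. We may therefore assume that the first $d$ vectors $g_u$ of each $B''_i$ are the standard basis. By regularity, the last vector $g$ then has no zero coordinate.

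Let $v_0$ be the sum of the $2d$ kernel vectors for these basis vectors. In the limit, $Q_0=I$. The generators in each block separately are $E_{11},\dots,E_{dd}$ and $gg^\top$. The products $E_{jj}gg^\top E_{j'j'}$ give all matrix units, so the algebra is $M_d\oplus M_d$. Generation is an open condition, so it also holds for large finite $\lambda$.

**The other states.** From the unused neurons, form $\lfloor(n-4d-2)/d\rfloor$ disjoint groups of size $d$. Assign $C-1$ states to each group, with $t_u=0$ on the group and $t_u=1$ elsewhere. By Eq. 9, the row space of such a state on $O$ is spanned by the functionals $r\cdot\dot A_u$, with $u$ in the group.

For every label $y$, the vectors $e_{y'}-e_y$ span the sum-zero hyperplane of $\mathbb R^C$. We can therefore choose $y'$ successively so that the $C-1$ vectors $r$ of a group are independent. Different groups use different columns of $\dot A$. Thus these states preserve full row rank, and they annihilate the kernel vectors constructed above.

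The full certificate has

$$2+\Big\lfloor\frac{P_h}d\Big\rfloor+(C-1)\Big\lfloor\frac{n-4d-2}d\Big\rfloor\ \ge\ \frac Pd-(C-1)\frac{5d+2}{d}\ \ge\ \frac Pd-6C$$

states, where the last inequality uses $d\ge2$. This proves part 2. ∎
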